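# Either the Actual Error of a Linear Classifier Can Be Estimated Accurately or the Classifier Can Be Improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier designed from a small sample by an arbitrary rule is usually validated on points withheld from training. With $m$ such points, the confidence interval for its actual error has length of order $m^{-1/2}$. This paper shows that, for Gaussian classes with a known common covariance matrix, so long an interval is needed only when the classifier can be substantially improved. The result covers every rule that designs a linear classifier from $n$ points per class, in any dimension and with any feature selection. Using $m$ further points per class, one can form a confidence interval that is valid for all class means, together with a second classifier. Provided the first classifier is not close to chance, the squared length of the interval is at most of order $1/n+1/m^2+\Delta/m$, up to iterated logarithms. Here $\Delta$ is the reduction in actual error that the second classifier achieves on the same sample. The terms $1/n$ and $\Delta/m$ are shown to be unavoidable. Consequences are derived for upper confidence bounds and for the regression of the actual error on its estimate.

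**Keywords:** Classification, Error Estimation, Linear Discriminant Analysis, Confidence Intervals, Feature Selection, Cross-Validation, Optimal Transport.

## 1 Introduction

The user of a diagnostic classifier needs to know the error rate of that particular classifier. In genomic studies this is hard to determine. The features far outnumber the sample points, the design usually involves feature selection and tuning, and few points can be spared for testing.

Zollanvari, Braga-Neto and Dougherty [1] studied this problem through the joint distribution of the actual and estimated errors of Linear Discriminant Analysis (LDA), for Gaussian classes. They obtained it exactly in one dimension, and approximately in several dimensions when the covariance matrix is known. Their bounds on the actual error depend on the unknown parameters. They also found the regression of the actual error on the estimate to be nearly flat, in agreement with the simulations in [2], and they expected matters to be worse for more features and more complex rules. This leaves open how accurately the actual error of such a rule can be determined, and what property of the rule governs the answer.

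Other Gaussian results concern particular rules, such as Fisher's discriminant [3, 4] and its regularized versions [5]. Distribution-free bounds for linear rules deteriorate with the dimension [6]. Cross-validation is at least as accurate as a single hold-out, as an estimate of the error averaged over folds [7]. Stronger guarantees for it assume stability of the rule [8, 9], and its relation to the error of one designed predictor can be weak [10]. Without distributional assumptions, good learning and good error estimation can even be incompatible [11]. For the classifier designed by an arbitrary linear rule in arbitrary dimension, the best guarantee known to us is the hold-out interval, whose squared length is of order $\log(1/\alpha)/m$ at level $1-\alpha$.

We show that in the multivariate model of [1], *a good rule necessarily has an error that can be estimated well*. Let $\varepsilon$ be the actual error of the classifier that any linear rule designs from $n$ points per class. With $m$ more points per class there are an interval $I$ and a classifier with actual error $\varepsilon^*$ such that, with probability at least $1-\alpha$, we have $\varepsilon\in I$ and, if $\varepsilon\le0.4$,

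$$|I|^2\le \frac{CL}{m}\left[\varepsilon-\varepsilon^*+C\left(\frac Lm+\frac mn\right)\right],\qquad L=\log\frac3\alpha+\log\log m. \tag{1}$$

The constant $C$ is absolute. No stability, sparsity or bound on the dimension is assumed, and both errors refer to the sample at hand.

For example, take $m$ of order $\sqrt{nL}$. Then either $I$ is about as short as a test set of $n$ points would make it, or the second classifier is better than the first by an amount of order at least $m|I|^2/L$. In either case the second classifier has an upper confidence bound of at most $\varepsilon+O(\sqrt{L/n})$.

The proof draws on several known ideas: the stabilizing effect of bagging [12], Stein's unbiased risk estimate [13], changes of variables along monotone shifts [14], reverse hypercontractivity [15], and the links between entropy, transport and infimum convolution [16–18]. Validating one classifier through its difference from another appears in [19]. The lower bounds use a sparse mixture of the kind studied by Ingster [20].

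Section 2 sets up the notation. Section 3 constructs a statistic that separates the margin of a given classifier from that of a second one. Section 4 derives (1) and its optimality. Section 5 treats upper bounds and regression, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Mathematical Preliminaries

The populations $\Pi_0=N(\mu_0,\Sigma)$ and $\Pi_1=N(\mu_1,\Sigma)$ on $\mathbb R^p$ are equally likely. The matrix $\Sigma$ is known and nonsingular, so we take it to be the identity $I_p$. The parameter $\theta=(\mu_0,\mu_1)$ is arbitrary. We pair the $i$-th point $X_i$ from $\Pi_0$ with the $i$-th point $X_i'$ from $\Pi_1$ and put

$$Z_i=\frac{X_i-X_i'}{\sqrt2}\sim N(\delta,I_p),\qquad V_i=\frac{X_i+X_i'}{\sqrt2}\sim N(\nu,I_p),$$

where $\delta=(\mu_0-\mu_1)/\sqrt2$ and $\nu=(\mu_0+\mu_1)/\sqrt2$. All these vectors are independent.

A linear classifier assigns $x$ to $\Pi_0$ when $w^Tx\ge\beta$, where $|w|=1$. A *linear rule* is any measurable map from the training sample to $(w,\beta)$. Call $t=w^T\delta$ the *margin* and $b=\sqrt2\beta-w^T\nu$ the *offset*. The actual error is

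$$\mathcal E(t,b)=\frac12\left[\Phi\left(\frac{b-t}{\sqrt2}\right)+\Phi\left(\frac{-b-t}{\sqrt2}\right)\right].$$

This function is even in $b$ and has bounded first and second derivatives. It is at least $1/2$ for $t\le0$, and at least $\mathcal E_0(t)=\Phi(-t/\sqrt2)$ for $t\ge0$. In particular, an error of at most $0.4$ implies $t\ge1/3$. The Bayes error is $\varepsilon_{\rm bay}=\mathcal E_0(|\delta|)$.

The *gain* of a vector $v$ is

$$\Gamma(v)=2v^T\delta-|v|^2=|\delta|^2-|v-\delta|^2 .$$

The *direction* of $v$ is $v/|v|$, or a fixed unit vector if $v=0$. If this direction has margin $s$, then $\Gamma(v)\le s_+^2$, where $s_+=\max(s,0)$.

The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences. For random variables we write

$$A\preceq B\quad\text{if}\quad E\,e^{c(A-B)}\le C .$$

Thus $A-B$ has an exponential upper tail. The relation is transitive by the Cauchy–Schwarz inequality. By Jensen's inequality it is preserved by averaging, by conditional expectation of both sides, and by multiplying both sides by a number in $(0,1]$.

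We use two published inequalities.

*Reverse hypercontractivity* [15]. Let $\zeta,\zeta'$ be jointly Gaussian standard vectors with cross-covariance $\rho I_p$, where $0\le\rho\le\sqrt3/2$. If $f$ is bounded and bounded away from zero, then

$$E\big[f(\zeta)^{1/7}\big]\;E\Big[\big(E[f(\zeta)\mid\zeta']\big)^{-1/7}\Big]\le1. \tag{2}$$

*Entropy dissipation* [16, 17]. Let $\gamma$ be the standard Gaussian measure, and let $K(\mu)$ be the relative entropy of $\mu$ with respect to $\gamma$. Suppose that $X\sim\mu$ has a bounded, compactly supported density. Let $\mu_\tau$ be the law of $e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,\zeta$, with $\zeta\sim\gamma$ independent of $X$. Then the quadratic Wasserstein distance satisfies

$$W_2^2(\mu,\mu_\tau)\le\tau\,[K(\mu)-K(\mu_\tau)]. \tag{3}$$

This is the Cauchy–Schwarz inequality applied to the fact that the squared $W_2$-speed of $\mu_\tau$ is at most $-dK(\mu_\tau)/d\tau$.

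## 3 Separating the Margins of Two Classifiers

A hold-out of $k$ pairs determines a margin only to within $k^{-1/2}$. The next theorem gives a statistic $D$ that lies above the squared margin of the given direction, and below that of another direction, to within $1/k$ and a relative error of order $k/n$.

**Theorem 1.** *Let $\mathbf V$ be a finite collection of the $V_i$. Let $w$ be a unit vector computed from $\mathbf V,Z_1,\dots,Z_n$, with margin $t$. For every integer $k\ge1$ there are a number $D$ and a vector $v$, computed from $\mathbf V,Z_1,\dots,Z_{n+4k}$, such that for every $\theta$*

$$k\left(1-\frac{2k}n\right)t^2\;\preceq\;kD\;\preceq\;k\Gamma(v). \tag{4}$$

### 3.1 Case of a Finite Prior

We first let $\theta$ be random, with a known prior of finite support. In Lemmas 1–3, expectations include this prior.

Put $n_j=n+jk$ and $N=n_4$. Let $U$ consist of $\mathbf V$ and the residuals of $Z_1,\dots,Z_n$ about their mean. Given $\theta$, embed the partial sums in a process $Y_s=s\delta+B_s$, where $B$ is a Brownian motion independent of $U$, so that $Y_j=Z_1+\dots+Z_j$ for integers $j\ge n$. Then $w$ is a function of $(U,Y_n)$. Given $Y_s$, the earlier path is a Brownian bridge whose law does not involve $\theta$.

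Let $\hat\delta_s=E[\delta\mid U,Y_s]$, and define

$$H=\int_{n_1}^{n_2}\Gamma(\hat\delta_s)\,ds,\qquad \mathcal G=\sigma(\theta,U,Y_N).$$

The first lemma says that the posterior mean does as well as the realized $w$, even after its gain has been averaged over all bridges.

**Lemma 1.** $kt^2\preceq E[H\mid\mathcal G]$.

*Proof.* See Appendix.

Next we bag the posterior mean and cross-validate the result. With $a=1-k/n_3$, put

$$z(y)=E\left[\frac1k\int_{n_1}^{n_2}\hat\delta_s\,ds\;\Big|\;U,\ Y_{n_3}=y\right],$$

$$D_0=E\left[\frac{2a}k\,z(Y_{n_3})^T(Y_N-Y_{n_3})-a^2|z(Y_{n_3})|^2\;\Big|\;U,\ Y_N\right].$$

**Lemma 2.** $E[H\mid\mathcal G]\preceq kD_0/a$.

*Proof.* See Appendix.

The statistic $D_0$ may overstate the gain of $z$. Nevertheless, the gain that it reports is attained by some other vector.

**Lemma 3.** *There are a constant $a'\in[1-k/N,1]$ and a function $v$ of $(U,Y_N)$ such that $ka'D_0\preceq k\Gamma(v)$.*

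*Proof.* See Appendix.

### 3.2 General Case

Since $aa'\ge1-2k/n$, the three lemmas give (4) with $D=a'D_0$, on average over the prior. Their constants do not depend on the prior, so a minimax argument yields one pair $(D,v)$ that works for every $\theta$. This completes the proof of Theorem 1; the details are in the Appendix.

## 4 Confidence Intervals for the Actual Error

Fix a linear rule. Let $(w,\beta)$ be the classifier that it designs from the first $n$ pairs, with margin $t$, offset $b$ and actual error $\varepsilon$. For $m\ge3$ and $0<\alpha<1$, put

$$L=\log\frac3\alpha+\log\log m,\qquad r=\frac Lm+\frac mn .$$

### 4.1 Main Result

Applying Theorem 1 repeatedly produces a chain of vectors whose gains are interlaced with observable statistics. If the chain gains little in total, these statistics determine its average gain closely. If it gains much, a better classifier has been found.

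**Lemma 4.** *Suppose that $r$ is at most a sufficiently small absolute constant. From the training sample and $Z_{n+1},\dots,Z_{n+m}$ one can form a closed interval $T$ and a unit vector $w^*$, with margin $t_*$, with the following property. For every $\theta$, with probability at least $1-\alpha/2$, we have $t\in T$ and $|T|^2\le CL/m$, and if $t\ge1/3$ then $t_*>0$ and*

$$|T|^2\le\frac{CL}m\left[t_*^2-t^2+Cr(1+t_*^2)\right]. \tag{5}$$

*Proof.* See Appendix.

**Theorem 2.** *For every dimension and every linear rule, there are a closed interval $I$ and a linear classifier, with actual error $\varepsilon^*$, both computed from $n+m$ pairs, with the following property. For every $\theta$, with probability at least $1-\alpha$,*

1. *$\varepsilon\in I$ and $|I|^2\le CL/m$;*
2. *if $\varepsilon\le0.4$, then $|I|^2\le (CL/m)\,(\varepsilon-\varepsilon^*+Cr)$.*

*Proof.* See Appendix.

Since $\varepsilon^*\ge\varepsilon_{\rm bay}$, part 2 implies

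$$|I|\le C\sqrt{\frac Ln+\frac{L(\varepsilon-\varepsilon_{\rm bay})}m}+\frac{CL}m. \tag{6}$$

The interval attains this length without knowledge of $\varepsilon_{\rm bay}$. Part 2 can be much stronger than (6) in small samples, where even the best rule may be far from the Bayes error.

### 4.2 Optimality

**Theorem 3.** *Let $3\le m\le n$ and $0\le\Delta\le1$. There are a dimension, a linear rule and a parameter $\theta_0$ with the following properties. Under $\theta_0$, always $\varepsilon\le0.31$ and $\varepsilon-\varepsilon_{\rm bay}\le\Delta$. Every interval $I$ that is computed from $n+m$ pairs, and covers $\varepsilon$ with probability at least $0.9$ for all $\theta$, satisfies*

$$P_{\theta_0}\left(|I|^2\ge c\left(\frac1n+\frac\Delta m\right)\right)\ge\frac12 .$$

*Proof.* See Appendix.

Thus, for fixed $\alpha\le0.1$, the bound (6) is optimal up to iterated logarithms whenever $m\ge\sqrt n$ or $\Delta\ge1/m$. The case $\Delta=1$ shows that the hold-out length cannot be improved for all rules at once.

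## 5 Upper Bounds and Regression for the Actual Error

Up to an additive term of order $r$, the *lower* end of the interval for the first classifier is an *upper* confidence bound for the second.

**Corollary 1.** *There is a statistic $z_\alpha$ such that, for every $\theta$, with probability at least $1-\alpha$,*

$$\varepsilon^*\le z_\alpha,\qquad\text{and}\qquad z_\alpha\le\varepsilon+Cr\ \text{ if }\ \varepsilon\le0.35 .$$

*Conversely, for $3\le m\le n$ and $\alpha\le0.1$, no choice of second classifier and statistic achieves this for all linear rules with $Cr$ replaced by $c(1/m+n^{-1/2})$.*

*Proof.* Work on the event of Theorem 2. If $\varepsilon\le0.4$, the arithmetic–geometric mean inequality gives $|I|\le\varepsilon-\varepsilon^*+C'r$ for an absolute constant $C'$. Hence $\varepsilon^*\le\min I+C'r$.

Let $z_\alpha=\min I+C'r$ when $I$ is a nonempty subset of $[0,0.4]$, and let $z_\alpha=1$ otherwise. In the first case $z_\alpha\le\varepsilon+C'r$. In the second case $\varepsilon\le0.35$ forces $|I|>0.05$, so $r\ge c$ and the claim is trivial. The converse is proved in the Appendix. $\square$

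With $m$ of order $\sqrt{nL}$, the bound exceeds the realized error of the original classifier by at most $C\sqrt{L/n}$. A hold-out bound from the same points has slack of order $(L/n)^{1/4}$.

We now return to the regression studied in [1].

**Corollary 2.** *Let $n\ge3$ and $\max(3,\sqrt{n\log n})\le m\le n$. For every linear rule there is an estimator $\hat\varepsilon$, computed from $n+m$ pairs, such that whenever $\varepsilon_{\rm bay}\le0.35$,*

$$E\big[\operatorname{Var}(\varepsilon\mid\hat\varepsilon)\big]+E\big(E[\varepsilon\mid\hat\varepsilon]-\hat\varepsilon\big)^2=E(\varepsilon-\hat\varepsilon)^2\le C\log n\left(\frac1n+\frac{E\varepsilon-\varepsilon_{\rm bay}}m\right).$$

*Proof.* Take $\alpha=1/n$. Let $\hat\varepsilon$ be the midpoint of $I\cap[0,1]$, or $1/2$ if this set is empty. On the event of Theorem 2, (6) holds if $\varepsilon\le0.4$. It also holds if $\varepsilon>0.4$, by part 1 and $\varepsilon-\varepsilon_{\rm bay}>0.05$. The complementary event contributes at most $1/n$. $\square$

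For this estimator, therefore, the regression can be flat only if the variance of the actual error is itself below the stated bound.

## 6 Conclusion

In the Gaussian model with known covariance, the accuracy attainable in error estimation is controlled by how much the designed classifier can be improved. The number of features and the complexity of the rule do not otherwise enter the bound.

The result establishes what is statistically possible. The procedure comes from a minimax argument, the constants have not been optimized, and no efficient algorithm is claimed. Whether Theorem 2 extends to an unknown covariance matrix is left open.

## Appendix

**Proof of Lemma 1.**

Let $\hat t=w^T(Y_{n_1}-Y_n)/k$ and $u=\hat tw$. Then $kt^2-k\Gamma(u)=k(\hat t-t)^2$ has the $\chi_1^2$ distribution, so $kt^2\preceq k\Gamma(u)$.

Put $x_s=u-\hat\delta_s$ and $Q=\int_{n_1}^{n_2}|x_s|^2ds$. We have

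$$\Gamma(u)-\Gamma(\hat\delta_s)=2x_s^T(\delta-\hat\delta_s)-|x_s|^2 .$$

By sufficiency, $\hat\delta_s$ is also the posterior mean given $U$ and the whole path up to time $s$. Hence the innovation process, defined by $dW_s=dY_s-\hat\delta_sds$, is a Brownian motion in the filtration of the observations. The process $B$ is a Brownian motion in the filtration enlarged by $\theta$. Since $(\delta-\hat\delta_s)ds=dW_s-dB_s$,

$$k\Gamma(u)-H=2\int_{n_1}^{n_2} x_s^TdW_s-2\int_{n_1}^{n_2} x_s^TdB_s-Q .$$

The Cauchy–Schwarz inequality and the exponential supermartingale inequality give

$$E\,e^{(k\Gamma(u)-H)/8}\le\left(E\,e^{\frac12\int x^TdW-Q/8}\right)^{1/2}\left(E\,e^{-\frac12\int x^TdB-Q/8}\right)^{1/2}\le1 .$$

Consequently $E[fe^{-c_1H}]\le C$ for an absolute constant $c_1>0$, where $f=e^{c_1kt^2}$.

Define

$$g=E[f\mid\mathcal G,Y_{n_1}],\qquad S=\frac7{c_1}\log E[f^{1/7}\mid\mathcal G].$$

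We make three comparisons.

- By the definition of $S$, we have $E\,e^{c_1(kt^2-S)/7}=1$. So $kt^2\preceq S$.
- Given $\mathcal G$, the variable $f$ is a function of $Y_n$. The vectors $Y_n$ and $Y_{n_1}$ are then values of a Brownian bridge, with squared correlation $n(N-n_1)/(n_1(N-n))\le3/4$. By (2), $E[e^{c_1S/7}g^{-1/7}]\le1$. So $S\preceq c_1^{-1}\log g$.
- Given $\mathcal G$ and $Y_{n_1}$, the variables $f$ and $H$ are independent by the Markov property. Hence $E[ge^{-c_1H}]=E[fe^{-c_1H}]\le C$. So $c_1^{-1}\log g\preceq H$.

Thus $kt^2\preceq S\preceq H$. Since $S$ is $\mathcal G$-measurable, conditioning the second relation gives $S\preceq E[H\mid\mathcal G]$. $\square$

**Proof of Lemma 2.**

Fix $U$, and let $\pi_i$ be the conditional probabilities, given $U$, of the finitely many values $\delta_i$. As a function of $Y_s$, the vector $\hat\delta_s$ is the gradient of the convex function

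$$y\mapsto\log\sum_i\pi_i\exp\left(\delta_i^Ty-\tfrac s2|\delta_i|^2\right).$$

It is bounded and has bounded derivatives. Given $Y_{n_3}=y$, we can write $Y_s=(s/n_3)y+\sigma_s\zeta$, where $\zeta\sim\gamma$ and $\sigma_s^2=s(n_3-s)/n_3$. It follows that $z$ is smooth and bounded, with a bounded positive semidefinite Jacobian $M$.

Gaussian integration by parts gives $M=k^{-1}\int_{n_1}^{n_2}M_s\,ds$, where

$$M_s=\frac{s}{n_3\sigma_s}\,E\big[(\hat\delta_s-z)\zeta^T\mid U,Y_{n_3}\big].$$

For $s\le n_2$ we have $(s/(n_3\sigma_s))^2\le1/k$. By Bessel's inequality, in the Frobenius norm,

$$k^2\|M\|^2\le k\int_{n_1}^{n_2}\|M_s\|^2ds\le\int_{n_1}^{n_2}E\big[|\hat\delta_s-z|^2\mid U,Y_{n_3}\big]ds .$$

Since $\Gamma$ is quadratic, the last integral equals $k\Gamma(z)-E[H\mid\theta,U,Y_{n_3}]$. Therefore

$$E[H\mid\theta,U,Y_{n_3}]\le k\Gamma(z)-k^2\|M\|^2. \tag{7}$$

The map $y\mapsto y+kz(y)$ is injective because $M$ is positive semidefinite. Changing variables in the $N(n_3\delta,n_3I_p)$ density gives

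$$E\left[\det(I_p+kM)\exp\left(-kz^T\Big(\frac{Y_{n_3}}{n_3}-\delta\Big)-\frac{k^2|z|^2}{2n_3}\right)\right]\le1 .$$

Also, $\log\det(I_p+kM)\ge k\operatorname{tr}M-k^2\|M\|^2/2$. With

$$R=\frac{2z^TY_{n_3}}{n_3}-2\operatorname{tr}M-a|z|^2,$$

we obtain $E\exp\{\tfrac12(k\Gamma(z)-k^2\|M\|^2-kR)\}\le1$. By (7), $E[H\mid\theta,U,Y_{n_3}]\preceq kR$. Conditioning on $\mathcal G$ and using the Markov property,

$$E[H\mid\mathcal G]\preceq kE[R\mid U,Y_N].$$

Finally, given $Y_N$, the vector $Y_{n_3}$ is Gaussian with mean $n_3Y_N/N$ and covariance $(kn_3/N)I_p$. Stein's identity gives

$$E[\operatorname{tr}M\mid U,Y_N]=E\left[z^T\left(\frac{Y_{n_3}}{n_3}-\frac{Y_N-Y_{n_3}}k\right)\Big|\;U,Y_N\right].$$

Hence $E[R\mid U,Y_N]=D_0/a$. $\square$

**Proof of Lemma 3.**

Fix $U$ and put $X=Y_N/\sqrt N$. Its density with respect to $\gamma$ is $e^F$, where

$$F(x)=\log\sum_i\pi_i\exp\left(\sqrt N\delta_i^Tx-\tfrac N2|\delta_i|^2\right).$$

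Regard $D_0$ as a continuous function of $x$. Define $\tau$ by $e^{-2\tau}=n_3/N$, and let

$$F_\tau(x)=\min_h\left\{F(x-h)+\frac{|h|^2}{2\tau}\right\}.$$

The objective is strongly convex, so the minimizer $h(x)$ is unique and depends continuously on $x$ and the weights $\pi_i$. We claim that

$$\int\exp\left(F_\tau+\tfrac k4D_0\right)d\gamma\le1. \tag{8}$$

Let $\mu$ be any law with a bounded, compactly supported density. Draw $X$ from $\mu$, and draw $Y_{n_3}$ from the bridge ending at $Y_N=\sqrt NX$. Then $X'=Y_{n_3}/\sqrt{n_3}$ has law $\mu_\tau$.

By the chain rule, $K(\mu)-K(\mu_\tau)$ is the mean relative entropy of the law of $X$ given $X'$, with respect to the same conditional law when $\mu=\gamma$. When $\mu=\gamma$, the increment $Y_N-Y_{n_3}$ is $N(0,kI_p)$ and independent of $X'$. In that case

$$\exp\left(az^T(Y_N-Y_{n_3})-\tfrac k2a^2|z|^2\right)$$

has conditional mean one. The variational formula for relative entropy therefore gives

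$$K(\mu)-K(\mu_\tau)\ge\frac k2\int D_0\,d\mu. \tag{9}$$

The same formula gives $\int F\,d\mu_\tau\le K(\mu_\tau)$. Using an optimal coupling of $\mu$ and $\mu_\tau$, then (3), and then (9),

$$\int F_\tau\,d\mu\le\int F\,d\mu_\tau+\frac{W_2^2(\mu,\mu_\tau)}{2\tau}\le\frac{K(\mu)+K(\mu_\tau)}2\le K(\mu)-\frac k4\int D_0\,d\mu .$$

Choose $\mu$ proportional to $\exp(F_\tau+kD_0/4)\gamma$ restricted to a ball. The last display says that the normalizing constant is at most one. Letting the ball grow proves (8).

Now $E[e^{-\sqrt N\delta^Th(X)}\mid U,X]=e^{F(X-h(X))-F(X)}$. Hence (8) yields

$$E\exp\left(\frac k4D_0+\frac{|h|^2}{2\tau}-\sqrt N\delta^Th\right)\le1 .$$

With $v=h/(\tau\sqrt N)$ and $a'=k/(2\tau N)$, the exponent equals $\tfrac12\tau N(a'D_0-\Gamma(v))$. Since $k/N\le2\tau\le k/n_3$, we have $a'\in[1-k/N,1]$ and $\tau N/2\ge k/4$. $\square$

**Proof of Theorem 1.**

Let $\kappa=1-2k/n$. For a pair $(D,v)$ of functions of $(U,Y_N)$, define the risk

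$$\mathcal R_\theta(D,v)=E_\theta\left[e^{ck(\kappa t^2-D)}+e^{ck(D-\Gamma(v))}\right].$$

It is convex in $(D,v)$, because $\Gamma$ is concave. By Lemmas 1–3 there are absolute constants $c$ and $C_0$ such that, for every finite prior, some pair has average risk at most $C_0$.

Fix $\theta_1,\dots,\theta_j$. The vectors in $\mathbb R^j$ that dominate the risk vector of some pair form a nonempty convex set. Suppose that it misses the orthant in which all coordinates are below $3C_0$. By separation, there is a prior $\pi$ on these points under which every pair with finite risks has average risk at least $3C_0$. But the pair constructed for the equal mixture of $\pi$ and the uniform prior has finite risks, with $\pi$-average at most $2C_0$. This contradiction shows that any finitely many of the constraints $\mathcal R_\theta\le3C_0$ can be met together.

Let $\mathcal S_\theta$ be the set of pairs in $L^2(P_0)$ with $\mathcal R_\theta\le3C_0$, where $P_0$ corresponds to $\theta=0$. The laws of $(U,Y_N)$ are mutually absolutely continuous. By Fatou's lemma each $\mathcal S_\theta$ is closed, and being convex it is weakly closed.

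At $\theta=0$ the integrand of the risk is at least $2\cosh(ckD)$ and at least $2e^{ck|v|^2/2}$. Thus every pair meeting that constraint lies in $L^2(P_0)$, and $\mathcal S_0$ is bounded, hence weakly compact. The finite intersection property now gives a pair in every $\mathcal S_\theta$. $\square$

**Proof of Lemma 4.**

Since $r$ is small and $L\ge1$, the integer $m$ is large. Divide the additional $Z_i$ into three consecutive blocks of size $\ell=\lfloor m/3\rfloor$.

We will impose at most $C\log m$ events, each of the form $\xi\le CL$ with $\xi\preceq0$. With the constants large enough, they hold together with probability at least $1-\alpha/2$. Let $\eta=C\sqrt{L/m}$.

*First block.* Let $\hat t$ be the mean of $w^TZ_i$ over this block, and let $u=\hat tw$. Impose $|\hat t-t|\le\eta$. Then $t$ lies in $T_0=[\hat t-\eta,\hat t+\eta]$, and $\Gamma(u)\ge t^2-\eta^2$.

*Second block.* Carry out the following construction for each $J\in\{1,2,4,\dots\}$ with $J\le\sqrt m$. Put $k=\lfloor\ell/(4J+4)\rfloor$, which is of order $m/J$, and $\kappa=1-2k/n$. Apply Theorem 1 successively $J+1$ times, first to $w$ and thereafter to the direction of the preceding output. Each application takes all earlier $Z_i$ as its training data and uses $4k$ new ones.

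This gives $(D_j,v_j)$ for $1\le j\le J+1$. Write $\Gamma_0=t^2$ and $\Gamma_j=\Gamma(v_j)$. There are nonnegative variables $\xi_j\preceq0$ with

$$\kappa\Gamma_{j-1}-\xi_j/k\le D_j\le\Gamma_j+\xi_j/k. \tag{10}$$

The average of the $\xi_j$ is also $\preceq0$, so we may impose $\sum_j\xi_j\le CJL$.

Let $\bar\Gamma$ and $\bar v$ be the averages of $\Gamma_j$ and $v_j$ over $1\le j\le J$. Then

$$\frac1J\sum_{j=1}^JD_j-\frac{CL}k\le\bar\Gamma\le\frac1\kappa\left(\frac1J\sum_{j=2}^{J+1}D_j+\frac{CL}k\right). \tag{11}$$

With $d=\bar v-u$ we also have

$$\bar\Gamma=2\hat t\,t+2d^T\delta-\frac1J\sum_{j=1}^J|v_j|^2. \tag{12}$$

*Third block.* Impose that the mean of $d^TZ_i$ over this block lies within $\eta|d|$ of $d^T\delta$. Since $\hat t\ne0$ almost surely, (11) and (12) give an observable interval $T_J$ containing $t$. Its length satisfies

$$|\hat t|\,|T_J|\le C\left[\frac{(D_{J+1}-D_1)_+}J+\frac kn\max_j(D_j)_++\frac Lk+\eta|d|\right]. \tag{13}$$

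Let $T$ be the intersection of $T_0$ and all the $T_J$. Then $t\in T$ and $|T|^2\le CL/m$.

The same block is used to choose $w^*$. The candidates are $w$ and, for each $J$, the directions of $v_{J+1}$ and $(u+\bar v)/2$. Apply Theorem 1 to each candidate with step $\lfloor\ell/4\rfloor$, and impose both comparisons in (4) with slack $CL$. Let $w^*$ be the direction of an output whose statistic $D$ is largest. Then the squared margin of every candidate is at most

$$G=\frac{(t_*)_+^2+CL/m}{1-m/n}.$$

In particular $t^2$, $\Gamma_{J+1}$ and $\Gamma((u+\bar v)/2)$ are at most $G$.

*Length of the interval.* Suppose that $t\ge1/3$. Since $r$ is small, $t^2\le G$ forces $t_*>0$, and also $\hat t\ge1/6$.

Put $\lambda=J^2L/m+Gm/n$. Iterating (10) gives

$$\Gamma_j\ge\kappa^{j-i}\Gamma_i-CJ^2L/m\qquad(0\le i\le j\le J+1).$$

Also $\kappa^{J+1}\ge1-m/n$. Taking first $i=0$ and then $j=J+1$, we find that all the $\Gamma_j$ lie in $[t^2-C\lambda,\ G+C\lambda]$. By (10), the same holds for all the $D_j$, with a larger constant.

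Concavity gives $\Gamma(\bar v)\ge\bar\Gamma$. The parallelogram identity then gives

$$\frac{|d|^2}4=\Gamma\left(\frac{u+\bar v}2\right)-\frac{\Gamma(u)+\Gamma(\bar v)}2\le G-t^2+C\lambda .$$

Let $\Lambda=G-t^2+Gm/n+L/m$, so that $\Lambda\ge L/m$. Substituting these bounds in (13),

$$|T_J|\le C\left[\frac\Lambda J+\frac{JL}m+\sqrt{\frac{\Lambda L}m}\,\right].$$

If $\Lambda\le1$, some admissible $J$ is within a factor of two of $\sqrt{\Lambda m/L}$, and so $|T|^2\le C\Lambda L/m$. If $\Lambda>1$, the same bound follows from $T\subset T_0$. Finally, $\Lambda\le t_*^2-t^2+Cr(1+t_*^2)$, which proves (5). $\square$

**Proof of Theorem 2.**

If $r$ exceeds a fixed small constant, take the second classifier equal to the first. Let $I$ be the Hoeffding interval based on the $2m$ additional points. Then $|I|^2\le CL/m$, and both claims hold.

Otherwise apply Lemma 4. Let $\bar V$ be the mean of $V_{n+1},\dots,V_{n+m}$, which is independent of everything used there. The second classifier has direction $w^*$ and threshold $w^{*T}\bar V/\sqrt2$. Put $\tilde b=\sqrt2\beta-w^T\bar V$ and $\eta=C\sqrt{L/m}$.

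With probability at least $1-\alpha/2$, we have $|\tilde b-b|\le\eta$, and the second classifier has offset at most $\eta$ in absolute value. On this event

$$\varepsilon^*\le\mathcal E_0(t_*)+C\eta^2. \tag{14}$$

Let $I$ be the image of $T\times[\tilde b-\eta,\tilde b+\eta]$ under $\mathcal E$. Part 1 follows, since $\mathcal E$ is Lipschitz.

Suppose now that $\varepsilon\le0.4$, so that $t\ge1/3$. Write $\mathcal E=\mathcal E_0+\varphi$, and let $\varphi_0=\varphi(t,b)\in[0,1]$. The function $\varphi$ has bounded second derivatives and is nonnegative on the disc of radius $1/3$ about $(t,b)$. A step of length $\sqrt{\varphi_0}/3$ against its gradient shows that $|\nabla\varphi(t,b)|\le C\sqrt{\varphi_0}$. (If $\varphi_0=0$, the gradient vanishes.)

Let $A\ge0$ be the bracket in (5). Taylor's formula and Lemma 4 give

$$|I|^2\le\frac{CL}m\left[\varphi_0+\frac Lm+e^{-t^2/2}\min(1,A)\right]. \tag{15}$$

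We claim that

$$e^{-t^2/2}\min(1,A)\le C\,[\mathcal E_0(t)-\mathcal E_0(t_*)+Cr]. \tag{16}$$

Suppose first that $t_*\ge t$. Monotonicity of the Gaussian Mills ratio gives $\mathcal E_0(t_*)\le\mathcal E_0(t)e^{-(t_*^2-t^2)/4}$. Also $\mathcal E_0(t)\ge ce^{-t^2/2}$. Therefore

$$\mathcal E_0(t)-\mathcal E_0(t_*)\ge ce^{-t^2/2}\min(1,t_*^2-t^2).$$

Since $\min(1,A)\le C\min(1,t_*^2-t^2)+Cr(1+t^2)$, this proves (16).

Suppose next that $t_*<t$. Then $A\le Cr(1+t^2)$, so the left side of (16) is at most $Cr$. From $A\ge0$ and $t\ge1/3$ we get $t-t_*\le Crt$. Hence $t_*\ge t/2$ and

$$\mathcal E_0(t_*)-\mathcal E_0(t)\le Crt\,e^{-t^2/16}\le Cr,$$

which again proves (16).

Part 2 follows from (14)–(16) and $\varepsilon=\mathcal E_0(t)+\varphi_0$. $\square$

**Proof of Theorem 3 and of the converse in Corollary 1.**

Work in $\mathbb R^{p+1}$ with basis $e_0,\dots,e_p$. Take $\nu=0$ and threshold zero, so that $\varepsilon=\mathcal E_0(t)$. Let $N=n+m$ and $a=m^{-1/2}$. For $0\le\omega\le1$, consider the rule

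$$g=\sum_{j=1}^pg_je_j,\qquad g_j=\exp\left(a\sum_{i\le n}Z_{ij}-\frac{na^2}2\right),\qquad w=\frac{e_0+\omega g/|g|}{\sqrt{1+\omega^2}} .$$

Let $\theta_0$ be given by $\delta=e_0$. Under $\theta_0$ the margin is the constant $t_0=(1+\omega^2)^{-1/2}$, and $\varepsilon-\varepsilon_{\rm bay}\le\omega^2$. We compare $\theta_0$ with two alternatives.

- In the first, $\delta=(1+1/(4\sqrt N))e_0$.
- In the second, $\delta=e_0+a\sum_jb_je_j$, where the $b_j$ are independent Bernoulli variables with mean $q=\tfrac14(pe^{Na^2})^{-1/2}$.

At all these parameters $t\ge1/\sqrt2$, so $\varepsilon\le\Phi(-1/2)<0.31$.

For $N$ pairs, the likelihood ratios with respect to $\theta_0$ have second moments

$$e^{1/16}\qquad\text{and}\qquad\big(1+q^2(e^{Na^2}-1)\big)^p\le e^{1/16},$$

respectively. Both total variation distances are therefore below $0.13$.

Under the second alternative, let $p\to\infty$ with $n$ and $m$ fixed. Then $q\to0$ and $pq\to\infty$. The conditional moments of $g_j$ given $b_j$ are finite and do not depend on $p$, and

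$$E[g_j^2\mid b_j=0]=E[g_j\mid b_j=1]=e^{na^2}.$$

By Chebyshev's inequality, both $|g|^2/p$ and $\sum_jb_jg_j/(pq)$ converge in probability to $e^{na^2}$. Hence

$$\frac{g^T\delta}{|g|}\longrightarrow\frac a4e^{-(N-n)a^2/2}=\frac a{4\sqrt e}>\frac a7 .$$

Fix $p$ so large that $g^T\delta/|g|\ge a/7$ with probability at least $0.95$.

For Theorem 3, take $\omega=\sqrt\Delta$. Under one of the two alternatives,

$$\varepsilon\le\mathcal E_0(t_0)-c\sqrt{1/n+\Delta/m}$$

with probability at least $0.95$. The interval then contains a point at or below this level with probability at least $0.85$ under that alternative, and so with probability at least $0.72$ under $\theta_0$. Under $\theta_0$ it also contains $\mathcal E_0(t_0)$ with probability at least $0.9$. Both events occur with probability at least $0.62$, which proves the theorem.

For the converse in Corollary 1, suppose that its conclusion holds with slack $s$ in place of $Cr$. Under $\theta_0$ every classifier has error at least $\mathcal E_0(1)$. Thus $z_\alpha\ge\mathcal E_0(1)$ with probability at least $0.9$ under $\theta_0$, and at least $0.77$ under either alternative. Under either alternative, therefore, $s\ge\mathcal E_0(1)-\varepsilon$ with probability at least $0.67$.

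The first alternative with $\omega=0$ gives $s\ge cn^{-1/2}$. Under the second alternative with $\omega=a/7$, we have $t\ge\sqrt{1+\omega^2}$ with probability at least $0.95$, which gives $s\ge c/m$. $\square$
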